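# AN AVERAGE ITERATION BOUND BELOW √n FOR SDO OVER A BOUNDED SPECTRAHEDRON WITH o(n²) CONSTRAINTS AND A GAUSSIAN OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large-update primal-dual interior-point method for semidefinite optimization (SDO) with $n\times n$ matrices and $m$ constraints. It uses the kernel function of Guemmaz, Djeffal and Bounibane, with an added corrector step. The constraints are arbitrary, provided that the primal feasible set is bounded and strictly feasible and that its analytic center is given. Only the objective is random: it is Gaussian and isotropic in the local metric of that center. For fixed kernel and update parameters, we prove that the expected number of iterations is
$$O\Big((mn)^{1/6}\sqrt{\log(n/\varepsilon)}+(m+n)^{1/4}\log(n/\varepsilon)\Big).$$
This is $o(\sqrt n\log(n/\varepsilon))$ whenever $m=o(n^2)$. For the Max-Cut relaxation with centered Gaussian weights it is $O(n^{1/3}\log(n/\varepsilon))$. The method also keeps the bound $O(\sqrt n\log(n/\varepsilon))$ in the worst case, from a well-centered start.

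## 1. Introduction

Kernel functions were brought into interior-point methods (IPMs) to improve the iteration bounds of large-update algorithms [2, 3]. Guemmaz, Djeffal and Bounibane [1] proposed the kernel
$$\psi(t)=\frac{t^2-1}{2}-\frac{\log t}{2}-\frac1{2s}\sum_{j=1}^s\frac{t^{1-jq}-1}{1-jq},\qquad q>1,\ s\in\mathbb N\setminus\{0\}.\tag{1.1}$$
Write $p=qs$. Their bounds for SDO are $O(p\,n^{(p+1)/(2p)}\log(n/\varepsilon))$ for large updates and $O(p^2\sqrt n\log(n/\varepsilon))$ for small updates.

Better worst-case bounds are known for other methods. Wide-neighborhood algorithms need $O(\sqrt n\log(n/\varepsilon))$ iterations [4, 5]. The barrier of Song and Zhang [6] has parameter $O(m\log^2(2mn))$, which replaces $\sqrt n$ by $\sqrt m$ up to logarithms. Vladu [7] reached the exponent $1/3$ for problems defined by M-matrices.

The average-case and smoothed analyses in [8, 9] bound a condition number inside the logarithm and keep the square root. Mizuno, Todd and Ye [10] anticipated smaller exponents for linear optimization, but under a probabilistic hypothesis imposed anew at each step.

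We prove a bound below both square roots, with no randomness in the constraints. Let the primal feasible set be bounded and strictly feasible, with known analytic center, and let the objective be Gaussian in the metric of that center. Put $\Lambda=\log(np/\varepsilon)$. For any fixed update parameter $\theta\in(0,1)$, the expected number of iterations is
$$O\Big(\sqrt p\,\big[(mn)^{1/6}\sqrt\Lambda+(m+n)^{1/4}\Lambda\big]\Big).\tag{1.2}$$
For fixed $p$ and $\gamma>0$, this is smaller than both $\sqrt n\,\Lambda$ and $\sqrt m\,\Lambda$ by a power of $n$ throughout the range $n^{1/2+\gamma}\le m\le n^{2-\gamma}$.

The algorithm differs from that of [1] by a corrector step, a narrower neighborhood and the step size rule. Its worst-case bound is $O(\sqrt{pn}\log(n/\varepsilon))$. That order in $n$ is not new; the contribution is (1.2).

Several ideas come from earlier work.

- The predictor-corrector scheme is from [10], and counting steps by an integral along the central path is from [11].
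- Path length is compared with the increment of the barrier in [12].
- Gaussian integration by parts for resolvents is standard [13]. We apply it to the dual slack on the central path, where $m$ arbitrary constraints cause only an error of rank $m$.
- One consequence, (3.8), is an averaged form of Pataki's rank bound [14]. Related estimates for perturbed costs appear in [15].
- Montanari and Sen [16] showed that the Gaussian Max-Cut relaxation asymptotically attains the eigenvalue bound. Our estimates make a similar comparison along the whole central path.

Section 2 describes the problem, the algorithm and the random model. Section 3 gives the properties of the kernel and of the centers. Section 4 derives the iteration bound, Section 5 lists examples, and Section 6 concludes.

**Notation.** We assume $n\ge2$. The Frobenius, Schatten-4 and spectral norms are $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$, and $A\bullet B=\operatorname{Tr}(AB)$. From here on, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. A matrix is $O(r)$ if its Frobenius norm is.

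## 2. Statement of the problem

For linearly independent $A_1,\dots,A_m\in\mathbb S^n$, consider
$$(P)\quad\min\{C\bullet X: A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\},$$
$$(D)\quad\max\Big\{b^Ty:\sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$
Let $L=\{Z\in\mathbb S^n:A_i\bullet Z=0\text{ for all }i\}$, so that $\dim L^\perp=m$.

Suppose that both problems are strictly feasible. For each $\mu>0$ there is then a unique strictly feasible pair with $XS=\mu I$, called the $\mu$-center. It is analytic in $(\mu,C)$.

Along the central path, let a dot denote the derivative in $t=\log\mu$, and put
$$N=S^{-1/2}\dot SS^{-1/2},\qquad \hat L=S^{1/2}LS^{1/2}.$$
Since $\dot S\in L^\perp$, we have $N\in\hat L^\perp$. Differentiating $X=\mu S^{-1}$ gives $I-N\in\hat L$. Hence
$$\|N\|^2=\operatorname{Tr}N=\frac{d}{dt}\log\det S,\qquad \|N\|_4\le\|N\|\le\sqrt n.\tag{2.1}$$
We measure a piece of the path by
$$\ell(\mu_-,\mu_+)=\int_{\log\mu_-}^{\log\mu_+}\big(n^{1/4}+\|N\|_4\big)\,dt.$$

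### 2.1. The search directions

We use the Nesterov–Todd scaling [17]. For a strictly feasible pair, let $D\succ0$ satisfy $D^2SD^2=X$, and set
$$V_\mu=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD.$$
The kernel direction for the parameter $\mu$, as in [1], is the solution of
$$\Delta X\in L,\qquad\Delta S\in L^\perp,\qquad D^{-1}\Delta XD^{-1}+D\Delta SD=-\sqrt\mu\,\psi'(V_\mu).\tag{2.2}$$
The two summands on the left are orthogonal. We omit $y$, which is determined by $S$.

Our proximity measure is $d(X,S,\mu)=\|V_\mu-I\|$. The matrices $V_\mu^2$ and $XS/\mu$ have the same eigenvalues. Schur's inequality and $|\sqrt x-1|\le|x-1|$ therefore give
$$d(X,S,\mu)\le\|M-I\|\quad\text{for every $M$ similar to }XS/\mu.\tag{2.3}$$

The directions, $d$ and $\ell$ are invariant under the changes of variables $(X,S)\mapsto(QXQ^T,Q^{-T}SQ^{-1})$. They are also invariant under a common rescaling of $S$ and $\mu$.

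### 2.2. A primal-dual IPM for SDO

Let $K>1$ and $r=c/p$, where the absolute constants $K$ and $c$ are fixed in Section 4.1. Besides the target $\mu$, the algorithm stores a parameter $\nu$ whose center is close to the current pair.

```
Input: ε > 0, θ ∈ (0,1), μ⁰ > 0, and a strictly feasible (X,S) with d(X,S,μ⁰) ≤ r.
μ := μ⁰;  ν := μ⁰
while nμ > ε do
    μ := max{(1−θ)μ, ε/n}
    while ν > μ do
        Predictor. Solve (2.2) for μ. With v = √(ν/μ), put
            X(α) = X + αΔX,  S(α) = S + αΔS,  ν(α) = (1 − αψ′(v)/v)ν.
          Choose α > 0 such that X(α), S(α) ≻ 0, ν(α) ≥ μ,
            d(X(α),S(α),ν(α)) ≤ 2Kr, and
            either ν(α) = μ or d(X(α),S(α),ν(α)) ≥ Kr.
          (X,S,ν) := (X(α),S(α),ν(α))
        Corrector. Solve (2.2) for ν and take a step of size 2/ψ″(1).
    end while
end while
```
*Fig. 1. The algorithm. An iteration is one pass through the inner loop.*

A suitable $\alpha$ exists by continuity. Indeed, $d\le r$ at $\alpha=0$, while $\liminf d\ge1>2Kr$ at the boundary of the cone. Finding $\alpha$ requires no further Newton system.

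### 2.3. The random objective

Let the feasible set of $(P)$ be bounded and strictly feasible. Its analytic center $X_c$ maximizes $\log\det X$, so $X_c^{-1}\in L^\perp$. After the substitution $X\mapsto X_c^{-1/2}XX_c^{-1/2}$, the following holds.

**(A)** The matrix $I$ is feasible for $(P)$, and $I\in L^\perp$.

Nothing else is required of $A_i$ and $b$, which are deterministic. In these coordinates we assume the following.

**(G)** The matrix $C$ has density proportional to $\exp(-n\|C\|^2/4)$ on $\mathbb S^n$.

Thus $C$ belongs to the Gaussian orthogonal ensemble, and its direction is uniform on the sphere.

Under (A), an admissible start for every $C$ is
$$X^0=I,\qquad S^0=C+\mu^0I,\qquad\mu^0=\max\{1,\|C\|/r\}.\tag{2.4}$$
At the $\mu$-center we have $X-I\in L$ and $S-C\in L^\perp$. Therefore $\operatorname{Tr}X=n$ and
$$S^{-1}-\frac I\mu\in L,\qquad\operatorname{Tr}S^{-1}=\frac n\mu,\qquad\operatorname{Tr}S=n\mu+\operatorname{Tr}C-C\bullet X\le n(\mu+2\|C\|_\infty).\tag{2.5}$$
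These bounds make all the expectations below finite.

## 3. Properties of the kernel function and of the centers

**Lemma 3.1.** *Let $v\ge1$ and $|\xi-1|\le1/(4p)$. Then*
$$\psi'(v)\ge(v-1)\psi''(v),\qquad|\psi'(v\xi)-\psi'(v)|\le2v\psi''(v)|\xi-1|,\tag{3.1}$$
$$|\psi'(\xi)-\psi''(1)(\xi-1)|\lesssim p\,\psi''(1)(\xi-1)^2.\tag{3.2}$$

*Proof.* We have $\psi'(1)=0$, and $\psi''$ is a positive combination of powers $t^{-a}$ with $0\le a\le p+1\le2p$. In particular, $\psi''$ is decreasing. For these exponents, $|a\log\xi|\le\frac83p|\xi-1|\le\frac23$. Hence $\psi''(v\xi)/\psi''(v)$ is at most $2$ and equals $1+O(p|\xi-1|)$. Integration gives the three inequalities. ∎

For the rest of this section, assume (A) and (G), and put
$$\zeta=\Big(\frac{\max\{m,\sqrt n\}}{n^2}\Big)^{1/3},\qquad\text{so that}\qquad m\le n^2\zeta^3,\quad\zeta\ge n^{-1/2}.$$
We also assume $\zeta\le1/8$. The other case is treated in the proof of Theorem 4.6.

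Let $\rho$ be the semicircle law on $[-2,2]$. For $z\ge2$, let $u=u(z)\in(0,1]$ solve $u+1/u=z$, and put $F(z)=\int\log(z+\xi)\,d\rho(\xi)$. It is classical that $F(2)=1/2$ and that, for $z>2$,
$$F'(z)=u,\qquad u'=-\frac{u^2}{1-u^2}.$$

We use two known results.

**(R1)** The mean spectral distribution function of $C$ differs from that of $\rho$ by $O(1/n)$, uniformly on $\mathbb R$ [18].

**(R2)** There is an absolute $c_0>0$ such that $\mathbb P(\|C\|_\infty>2+x)\lesssim\exp(-c_0nx^{3/2})$ for all $x>0$. For $x\le1$ this is in [19]; for $x\ge1$ it follows from Gaussian concentration.

Let $\tilde C$ be $C$ with its eigenvalues clipped to $[-2-\zeta,2+\zeta]$. By (R2) and symmetry,
$$\mathbb E\|C-\tilde C\|_\infty^2\lesssim n^{-20},\qquad\mathbb E\operatorname{Tr}C=\mathbb E\operatorname{Tr}\tilde C=0.\tag{3.3}$$
By (R1) and integration by parts, every $C^1$ function $f$ satisfies
$$\Big|\mathbb E\operatorname{Tr}f(\tilde C)-n\int f\,d\rho\Big|\lesssim\int_{-2-\zeta}^{2+\zeta}|f'|.$$
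Let $z\ge2+2\zeta$. Taking for $f(\xi)$ the functions $\log(z+\xi)-\xi/z$, $(z+\xi)^{-1}$ and $(z+\xi)^{-2}$ gives
$$\mathbb E\log\det(\tilde C+zI)=nF(z)+O\Big(\frac1{z(z-2)}\Big),\tag{3.4}$$
$$\begin{aligned}\mathbb E\operatorname{Tr}(\tilde C+zI)^{-1}&=nu+O\big((z-2)^{-1}\big),\\ \mathbb E\operatorname{Tr}(\tilde C+zI)^{-2}&=\frac{nu^2}{1-u^2}+O\big((z-2)^{-2}\big).\end{aligned}\tag{3.5}$$

In the following lemmas, $S$ is the dual slack at the $\mu$-center. For $x>0$ we write
$$G=(S+xI)^{-1},\qquad g=\frac1n\operatorname{Tr}G.$$

**Lemma 3.2.** *For all $\mu,x>0$,*
$$-\mathbb E\,[C\bullet G]\ge n\,\mathbb Eg^2-\frac{2m}{nx^2}.\tag{3.6}$$

*Proof.* Define commuting operators on $\mathbb S^n$ by
$$\mathcal WZ=S^{-1/2}ZS^{-1/2},\qquad\mathcal GZ=GZG.$$
Let $\mathcal P$ be the orthogonal projection onto $\hat L$.

A variation $\delta C$ at fixed $\mu$ produces $\delta S$ with $\delta S-\delta C\in L^\perp$ and $S^{-1}\delta S\,S^{-1}\in L$. These conditions say that $\mathcal W\delta S=\mathcal P\mathcal W\delta C$. Since $\delta G=-\mathcal G\,\delta S$, the vector field $C\mapsto G$ satisfies
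$$-\operatorname{div}G=\operatorname{tr}(\mathcal G\mathcal W^{-1}\mathcal P\mathcal W)=\operatorname{tr}(\mathcal G\mathcal P).$$
Here $\operatorname{tr}$ is the trace of an operator on $\mathbb S^n$.

The eigenvalues of $\mathcal G$ are the products $\lambda_i(G)\lambda_j(G)$ with $i\le j$. Each lies in $(0,x^{-2}]$, and their sum is at least $(ng)^2/2$. The projection $\mathrm{Id}-\mathcal P$ has rank $m$. Therefore
$$-\operatorname{div}G\ge\frac{(ng)^2}2-\frac m{x^2}.$$
The field is smooth and bounded, and its divergence is bounded. Gaussian integration by parts thus gives $\mathbb E\,[C\bullet G]=\frac2n\,\mathbb E\operatorname{div}G$, which proves (3.6). ∎

**Lemma 3.3.** *For all $\mu,x>0$ and $z\ge2+2\zeta$,*
$$\mathbb E\log\det(S+xI)\ge nF(z)+n\,\mathbb E(g^2-zg+1)-O\Big(\frac{m+\mu n^{-8}}{nx^2}+\frac1{z(z-2)}\Big).\tag{3.7}$$

*Proof.* Apply $\log\lambda\le\lambda-1$ to the positive eigenvalues of $(\tilde C+zI)G$. This gives
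$$\log\det(S+xI)\ge\log\det(\tilde C+zI)+n-nzg-C\bullet G-(\tilde C-C)\bullet G.$$
By (3.3), the mean of the last term does not change when $G$ is replaced by $G-I/x$. That matrix has trace norm at most $x^{-2}\operatorname{Tr}S$. By (2.5) and (3.3), the mean is therefore $O(n^{-9}(1+\mu)x^{-2})$. Now use (3.4) and (3.6). ∎

**Lemma 3.4.** *If $0<\mu\le\zeta$, then*
$$\mathbb E\operatorname{Tr}S\le2n+O(n\zeta),\qquad\mathbb E\log\det S\ge\frac n2-O\Big(n\zeta+\sqrt m\log\frac n\mu\Big).$$

*Proof.* The first bound follows from (2.5), (3.3) and $-C\bullet X\le n\|C\|_\infty$.

Next, use (3.7) with $x=\zeta$ and $z=2+2\zeta$. We have $F(z)\ge1/2$ and $g^2-zg+1\ge1-z^2/4\ge-3\zeta$. Both error terms are $O(n\zeta)$. Hence
$$\mathbb E\log\det(S+\zeta I)\ge n/2-O(n\zeta).$$

It remains to remove the shift. By (3.6) and the Cauchy–Schwarz inequality,
$$\mathbb Eg^2\le\big(\mathbb E\|C\|_\infty^2\big)^{1/2}\big(\mathbb Eg^2\big)^{1/2}+\frac{2m}{n^2x^2}.$$
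Solving this quadratic inequality gives, for every $x>0$,
$$\mathbb E\operatorname{Tr}G\lesssim n+\sqrt m/x.\tag{3.8}$$
Now
$$\log\det(S+\zeta I)-\log\det S=\int_0^\zeta\operatorname{Tr}G\,dx.$$
Use $\operatorname{Tr}G\le n/\mu$ for $x\le\mu/n$, and (3.8) for larger $x$. The mean of the integral is then $O(n\zeta+\sqrt m\log(n/\mu))$. ∎

For $\mu>1$ we compare $S$ with a scalar shift of $\tilde C$. Put
$$\beta=\frac1\mu,\qquad\eta=1-\beta,\qquad\chi=\frac\beta\eta,\qquad w=\beta+\frac1\beta,\qquad T=\tilde C+wI.$$
Let $\mu_1=(1-\zeta^{1/3})^{-1}\in(1,2]$. For $\mu\ge\mu_1$ we have
$$\eta^3\ge\zeta,\qquad u(w)=\beta,\qquad w-2=\eta^2/\beta\ge2\zeta.$$
In particular $T\succ0$, and (3.5) gives
$$\mathbb E\|T^{-1}\|^2\lesssim n\beta^2/\eta+\beta^2/\eta^4\lesssim n\chi^2.\tag{3.9}$$

Define
$$B=T\bullet S^{-1}-n-\log\det T+\log\det S.$$
Let $\sigma_i$ and $\tau_i$ be the eigenvalues of $S$ and $T$ in increasing order. Put $\xi_i=\tau_i/\sigma_i$ and $\omega(\xi)=\xi-1-\log\xi$. The trace rearrangement inequality $T\bullet S^{-1}\ge\sum_i\tau_i/\sigma_i$ shows that
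$$B\ge\sum_i\omega(\xi_i)\ge0.\tag{3.10}$$

**Lemma 3.5.** *For $\mu\ge\mu_1$,*
$$\mathbb E[\log\det S-\beta\operatorname{Tr}S]=n\big(F(w)-\beta w\big)+\mathbb EB+O(\eta^{-2}),\tag{3.11}$$
$$\mathbb EB\lesssim\bar B:=n\zeta^2\chi^{4/3}+\eta^{-2}.\tag{3.12}$$

*Proof.* Since $C+wI-S\in L^\perp$ and $S^{-1}-\beta I\in L$,
$$(C+wI)\bullet S^{-1}-n=\beta\operatorname{Tr}(C+wI-S).$$
Together with (2.5), (3.3) and (3.4), this gives (3.11).

To prove (3.12), put
$$H(x)=\mathbb E\log\det(S+xI)-nF(w+x),\qquad u=u(w+x).$$
Then $H'=n(\mathbb Eg-u)$. For $z=w+x$,
$$g^2-zg+1=(g-u)^2-(1/u-u)(g-u).$$
Also $1-u^2\ge\eta$. Hence (3.7) implies
$$\Big(\frac Hu\Big)'=\frac{H+(1/u-u)H'}{1-u^2}\ge-\frac1\eta\,O\Big(\frac{m+\mu n^{-8}}{nx^2}+\frac1{(w+x)(w+x-2)}\Big).\tag{3.13}$$
As $x\to\infty$, we have $xu\to1$ and $xH(x)\to\mathbb E\operatorname{Tr}S-nw$.

Let $x_0=\zeta\chi^{-1/3}$, and define $k\ge0$ by $1+k=\beta/u(w+x_0)$. Since $-u'/u\le\chi$ and $x_0\chi\le1$, we have $k\le2x_0\chi\le2$. Moreover,
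$$x_0\eta\ge\zeta^{13/9}\ge\frac1n,\qquad\int_w^\infty\frac{dz}{z(z-2)}\lesssim\frac1\eta.$$
Integrating (3.13) over $[x_0,\infty)$ and multiplying by $\beta$ therefore gives
$$\beta(\mathbb E\operatorname{Tr}S-nw)\ge(1+k)H(x_0)-O\Big(\frac{\chi m}{nx_0}+\eta^{-2}\Big).$$
The error term is $O(\bar B)$. By (3.11), and then (3.4),
$$\mathbb EB\le H(0)-(1+k)H(x_0)+O(\bar B)=\mathbb E\sum_i\big(f(\sigma_i)-f(\tau_i)\big)+O(\bar B),$$
where $f(\sigma)=-\log(1+x_0/\sigma)-k\log(\sigma+x_0)$.

Both $(1-\xi)_+$ and $(\log\xi)_+$ are at most $\sqrt{2\omega(\xi)}$. Thus
$$f(\sigma_i)-f(\tau_i)\le\frac{x_0}{\tau_i}(1-\xi_i)_++k(\log\xi_i)_+\le\Big(\frac{x_0}{\tau_i}+k\Big)\sqrt{2\omega(\xi_i)}.$$
The Cauchy–Schwarz inequality, (3.9) and (3.10) now give
$$\mathbb EB\lesssim x_0\chi\sqrt{n\,\mathbb EB}+\bar B.$$
Since $nx_0^2\chi^2\le\bar B$, this proves (3.12). ∎

## 4. Complexity analysis

### 4.1. An estimate of the step size

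This subsection is deterministic and uses neither (A) nor (G).

**Lemma 4.1.** *There are absolute constants $K>1$ and $r_0>0$ with the following property. Let $r\le\min\{r_0,1/(4p)\}$ and $d(X,S,\nu)\le r$. If a predictor step satisfies $\mu\le\nu(\alpha)<\nu$ and $\ell(\nu(\alpha),\nu)\le\sqrt r$, then it is strictly feasible and*
$$d(X(\alpha),S(\alpha),\nu(\alpha))<Kr.$$

*Proof.* By invariance, we may assume that $\nu=1$ and that the $1$-center is $(I,I)$. Write $V=V_1$, so that $X=DVD$ and $S=D^{-1}VD^{-1}$. The relation $(X-I)\bullet(S-I)=0$ becomes
$$\|V-I\|^2=V\bullet(D-D^{-1})^2.$$
Hence $\|D^{\pm1}-I\|\le\|D-D^{-1}\|\le2r$. It follows that $X=I+O(r)$ and $S=I+O(r)$.

Write $\nu(\alpha)=1-\lambda=e^{-h}$, and let $(I+E_X,I+E_S)$ be the center for this parameter. Along the path, the logarithmic derivatives of the eigenvalues of the dual slack are the diagonal entries of $N$ in a suitable eigenbasis. Their $\ell_4$ norm is at most $\|N\|_4$. Consequently,
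$$\|\log(I+E_S)\|_4+hn^{1/4}\le\ell(e^{-h},1)\le\sqrt r.$$
Since $(I+E_X)(I+E_S)=e^{-h}I$, we obtain $\|E_X\|_4,\|E_S\|_4\le2\sqrt r$. Thus $\|E_XE_S\|\le4r$ and $E_X+E_S=-\lambda I+O(r)$. The spectral norms of $E_X$ and $E_S$ are bounded, so
$$D^{-1}E_XD^{-1}+DE_SD=-\lambda I+O(r).\tag{4.1}$$

For the predictor we have $\mu=v^{-2}$, $V_\mu=vV$ and $\lambda=\alpha\psi'(v)/v\le1-v^{-2}$. By (2.2),
$$D^{-1}(\alpha\Delta X)D^{-1}+D(\alpha\Delta S)D=-\lambda\frac{\psi'(vV)}{\psi'(v)}=-\lambda I+O(r).\tag{4.2}$$
Indeed, (3.1) bounds the last error by $2\lambda vr/(v-1)\le4r$.

Subtract (4.1) from (4.2). The two resulting summands are orthogonal, because $\alpha\Delta X-E_X\in L$ and $\alpha\Delta S-E_S\in L^\perp$. Each is therefore $O(r)$, and
$$X(\alpha)=I+E_X+O(r),\qquad S(\alpha)=I+E_S+O(r).$$
For small $r_0$ these matrices are positive definite, and $X(\alpha)S(\alpha)/\nu(\alpha)=I+O(r)$. Now apply (2.3). ∎

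**Lemma 4.2.** *Let $r=c/p$, where $c>0$ is a sufficiently small absolute constant. If $d(X,S,\nu)\le2Kr$, then the corrector step is strictly feasible and restores $d\le r$.*

*Proof.* Put $V=V_\nu$ and $d=\|V-I\|$. After scaling by $D$ and $\sqrt\nu$, the new pair is $(V+Z_X,V+Z_S)$, where $Z_X\bullet Z_S=0$. By (3.2),
$$Z_X+Z_S=-\frac{2\psi'(V)}{\psi''(1)}=-2(V-I)+O(pd^2).$$
Hence $Z_X$ and $Z_S$ are $O(d)$, and both new matrices are positive definite. Their product is
$$I+2(V-I)+Z_X+Z_S+O(d^2)=I+O(pd^2).$$
By (2.3), the new proximity is $O(pK^2r^2)=O(cK^2r)$. This is at most $r$ for small $c$. ∎

We fix $c$ so that both lemmas apply and $2Kr<1$.

**Lemma 4.3.** *If $n\mu^0>\varepsilon$, the algorithm stops with $X\bullet S\le2\varepsilon$ after at most*
$$1+\frac1\theta\log\frac{n\mu^0}\varepsilon+\frac{\ell(\varepsilon/n,\mu^0)}{\sqrt r}\tag{4.3}$$
*iterations.*

*Proof.* By Lemma 4.2, every predictor starts with $d\le r$. There is at most one predictor with $\nu(\alpha)=\mu$ per update of $\mu$, and the first two terms of (4.3) bound the number of updates.

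Every other predictor ends with $d\ge Kr$. By Lemma 4.1, it covers an interval with $\ell(\nu(\alpha),\nu)>\sqrt r$. These intervals have disjoint interiors and lie in $[\varepsilon/n,\mu^0]$, which gives the third term.

At termination, $X\bullet S=\mu\operatorname{Tr}V_\mu^2\le(1+r)^2n\mu\le2\varepsilon$. ∎

### 4.2. The mean length of the central path

In this subsection we assume (A), (G) and $\zeta\le1/8$, and use the notation of Section 3.

For $\mu\ge\mu_1$, the norm $\|N\|$ can be of order $\sqrt n$. We show that $N$ is nevertheless close to a matrix with controlled spectral norm.

**Lemma 4.4.** *For every deterministic $\bar\mu\ge\mu_1$,*
$$\mathbb E\,\ell(\mu_1,\bar\mu)\lesssim\sqrt{n\zeta}+n^{1/4}\log(n\bar\mu).$$

*Proof.* Put $t_1=\log\mu_1$ and $t_{j+1}=t_j+\min\{t_j,1\}$. Fix one interval $J=[t_j,t_{j+1}]$. On $J$, each of $\beta$, $\eta$, $\chi$ and $\bar B$ varies by a bounded factor. Put $a=\dot w=1/\beta-\beta$ and $M=2/(w(t_j)-2)$. Then
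$$|J|\asymp\eta,\qquad a\asymp\frac1\chi,\qquad|J|\,\dot a\asymp\frac1\chi,\qquad M\asymp\frac\chi\eta,\qquad\bar B\lesssim n\eta^2.\tag{4.4}$$
The last relation follows from $\eta^3\ge\zeta\ge n^{-1/2}$. All eigenvalues of $T$ are at least $1/M$ on $J$.

Let $h(\sigma)=\min\{1/\sigma,M\}$, and let $\varphi$ be a primitive of $h(\sigma)/\sigma$. Then $\frac d{dt}\operatorname{Tr}\varphi(S)=N\bullet h(S)$. Together with (2.1), this gives
$$\|N-ah(S)\|^2=\frac d{dt}\operatorname{Tr}\log S-2a\frac d{dt}\operatorname{Tr}\varphi(S)+a^2\operatorname{Tr}h(S)^2.\tag{4.5}$$

Replace $S$ by $T$ on the right of (4.5). Since $\dot T=aI$, the result is
$$R=a\operatorname{Tr}T^{-1}-a^2\operatorname{Tr}T^{-2}.$$
The leading terms of (3.5) cancel in $\mathbb ER$, because $a\beta=a^2\beta^2/(1-\beta^2)$. Thus
$$|\mathbb ER|\lesssim aM+a^2M^2\lesssim\eta^{-2}.$$
Write $\Delta_f=\operatorname{Tr}f(S)-\operatorname{Tr}f(T)$. Integration by parts in (4.5) yields
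$$\int_J\|N-ah(S)\|^2dt=\big[\Delta_{\log}-2a\Delta_\varphi\big]_{t_j}^{t_{j+1}}+\int_J\big(2\dot a\Delta_\varphi+a^2\Delta_{h^2}+R\big)\,dt.\tag{4.6}$$

We next bound the three differences. With $h_i=h(\min\{\sigma_i,\tau_i\})$,
$$|\varphi(\sigma_i)-\varphi(\tau_i)|\le h_i|\log\xi_i|,\qquad|h(\sigma_i)^2-h(\tau_i)^2|\le2Mh_i|\log\xi_i|.$$
There are two cases.

- If $\xi_i\in[1/2,2]$, then $h_i\le2/\tau_i$ and $|\log\xi_i|\lesssim\sqrt{\omega(\xi_i)}$.
- Otherwise, $h_i\le M$ and $|\log\xi_i|\lesssim\omega(\xi_i)$.

By (3.10), it follows that
$$|\Delta_{\log}|\lesssim\sqrt{nB}+B,\qquad|\Delta_\varphi|+\frac{|\Delta_{h^2}|}M\lesssim\|T^{-1}\|\sqrt B+MB.$$
Taking means and using (3.9), (3.12) and (4.4), we get
$$\mathbb E|\Delta_{\log}|\lesssim\sqrt{n\bar B},\qquad\mathbb E|\Delta_\varphi|\lesssim\chi\sqrt{n\bar B},\qquad\mathbb E|\Delta_{h^2}|\lesssim M\chi\sqrt{n\bar B}.$$
By (4.4), the mean of every term on the right of (4.6) is $O(\sqrt{n\bar B})$.

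Finally, $\|N\|_4\le\|N-ah(S)\|+aMn^{1/4}$, and $|J|aM\asymp1$. The Cauchy–Schwarz inequality gives
$$\mathbb E\int_J\|N\|_4\,dt\lesssim\Big(\eta\sqrt{n\bar B}\Big)^{1/2}+n^{1/4}\lesssim\sqrt{n\zeta}\;\eta^{1/6}\beta^{1/3}+n^{1/4}.$$
The factors $\eta^{1/6}\beta^{1/3}$ have a bounded sum over $j$, since they decay geometrically on both sides of $t_j\asymp1$. The number of intervals needed to reach $\log\bar\mu$ is $O(\log(n\bar\mu))$. Summing proves the lemma. ∎

Below $\mu_1$, the Frobenius length of the dual path is itself small.

**Lemma 4.5.** *Let $0<\mu_-\le\zeta$ and $\Lambda_-=\log(n/\mu_-)$. Then*
$$\mathbb E\,\ell(\mu_-,\mu_1)\lesssim\sqrt{n\zeta\Lambda_-}+(m+n)^{1/4}\Lambda_-.$$

*Proof.* Let $\beta_1,\eta_1,w_1$ be the values of $\beta,\eta,w$ at $\mu_1$, so that $\eta_1^3=\zeta$. Put $t_-=\log\mu_-$ and $t_1=\log\mu_1$.

Since $\dot S\bullet(X-I)=0$, we have $\operatorname{Tr}\dot S=\mu\operatorname{Tr}N$. By (2.1), the function $Q(t)=\log\det S-\beta_1\operatorname{Tr}S$ satisfies
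$$\dot Q=(1-e^{t-t_1})\|N\|^2.\tag{4.7}$$

At $\mu_1$ we have $\bar B\lesssim n\zeta$. Also
$$F(w_1)-\beta_1w_1-\Big(\frac12-2\beta_1\Big)=\int_2^{w_1}(u(z)-\beta_1)\,dz\le\eta_1(w_1-2)\le2\zeta.$$
Lemmas 3.5 and 3.4 therefore give, respectively,
$$\mathbb EQ(t_1)\le n\Big(\frac12-2\beta_1\Big)+O(n\zeta),$$
$$\mathbb EQ(t_-)\ge n\Big(\frac12-2\beta_1\Big)-O\big(n\zeta+\sqrt m\,\Lambda_-\big).$$
The terms of order $n$ cancel. By (4.7),
$$\mathbb E\int_{t_-}^{t_1}(1-e^{t-t_1})\|N\|^2dt\lesssim n\zeta+\sqrt m\,\Lambda_-.$$

On $[t_-,t_1-1/n]$, the reciprocal of the weight $1-e^{t-t_1}$ has integral $O(\Lambda_-)$. On the remaining interval we use $\|N\|\le\sqrt n$. The Cauchy–Schwarz inequality then yields
$$\mathbb E\int_{t_-}^{t_1}\|N\|\,dt\lesssim\sqrt{\Lambda_-\big(n\zeta+\sqrt m\,\Lambda_-\big)}.$$
Since $\|N\|_4\le\|N\|$, the lemma follows. ∎

### 4.3. Iteration bound

**Theorem 4.6.** *Let $q>1$, $s\in\mathbb N\setminus\{0\}$, $p=qs$ and $\theta,\varepsilon\in(0,1)$. For any admissible choice of step sizes, the following hold for the algorithm of Fig. 1.*

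*(i) From any strictly feasible start with $d(X^0,S^0,\mu^0)\le r$ and $n\mu^0>\varepsilon$, it returns a strictly feasible pair with duality gap at most $2\varepsilon$ in*
$$O\Big(1+\Big(\frac1\theta+\sqrt{pn}\Big)\log\frac{n\mu^0}\varepsilon\Big)$$
*iterations. Each iteration solves two systems (2.2).*

*(ii) Let $A_1,\dots,A_m,b$ be any data satisfying (A), let $C$ satisfy (G), and use the start (2.4). With $\Lambda=\log(np/\varepsilon)$, the expected number of iterations is*
$$O\Big(\frac\Lambda\theta+\sqrt p\,\Big[(mn)^{1/6}\sqrt\Lambda+(m+n)^{1/4}\Lambda\Big]\Big).$$

*The implied constants are absolute. In particular, they involve no condition number of the constraints.*

*Proof.* Part (i) follows from Lemma 4.3 and (2.1).

For (ii), put $\bar\mu=n^2/r$. Since $\mathbb E\|C\|^2=n+1$,
$$\mathbb E\Big(\log\frac{\mu^0}{\bar\mu}\Big)_+\le\frac{\mathbb E\|C\|}{n^2}\lesssim n^{-3/2}.$$
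Thus $\mathbb E\log(n\mu^0/\varepsilon)\lesssim\Lambda$. By (2.1), the part of the path above $\bar\mu$ contributes $O(1)$ to $\mathbb E\,\ell(\varepsilon/n,\mu^0)$. In view of Lemma 4.3, it suffices to prove
$$\mathbb E\,\ell(\varepsilon/n,\bar\mu)\lesssim(mn)^{1/6}\sqrt\Lambda+(m+n)^{1/4}\Lambda.\tag{4.8}$$

If $\zeta>1/8$, then $m\gtrsim n^2$ or $n$ is bounded, and (4.8) follows from (2.1).

If $\zeta\le1/8$, apply Lemma 4.4, and Lemma 4.5 with $\mu_-=\varepsilon/n\le\zeta$. Since
$$\sqrt{n\zeta}=\max\{(mn)^{1/6},n^{1/4}\},$$
the sum of the two bounds gives (4.8). ∎

## 5. Examples

We report no numerical experiments. The table evaluates Theorem 4.6(ii) for fixed $q,s,\theta$. In each case (A) holds in the original coordinates, so no analytic center has to be computed. The objective is distributed as in (G).

| Constraints | $m$ | Expected iterations |
|---|---|---|
| $X_{ii}=1$ (Max-Cut) | $n$ | $O(n^{1/3}\sqrt\Lambda+n^{1/4}\Lambda)$ |
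| Diagonal $k\times k$ blocks equal to $I_k$ | $n(k+1)/2$ | $O(k^{1/6}n^{1/3}\sqrt\Lambda+(kn)^{1/4}\Lambda)$ |
| $\operatorname{Tr}X=n$ and $X_{ij}=0$ on the edges of any graph with $O(n)$ edges | $O(n)$ | $O(n^{1/3}\sqrt\Lambda+n^{1/4}\Lambda)$ |
| The same, with $O(n^{3/2})$ edges | $O(n^{3/2})$ | $O(n^{5/12}\sqrt\Lambda+n^{3/8}\Lambda)$ |

## 6. Conclusion

With a corrector step, the large-update method based on (1.1) has expected iteration count $o(\sqrt n\log(n/\varepsilon))$ for fixed $q,s,\theta$. This holds on every bounded, strictly feasible spectrahedron with $m=o(n^2)$ constraints. The expectation is over a Gaussian objective in the metric of the analytic center, which is assumed known.

The theorem does not lower the worst-case order $\sqrt n$, and it gives no gain in order when $m\asymp n^2$. We do not know whether the term $(mn)^{1/6}$ is necessary, or whether the result extends to non-Gaussian weights.
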